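\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Regret Analysis of Reoptimization for\\ Contextual Bandits with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu (2026) combines upper confidence bounds with re-solving to assign customers to products when resources are limited and rewards are unknown. The main theorem there bounds the regret over $T$ periods by an explicit expression of order $\ln^3T$. We give a short proof that, under the same assumption, the regret is $O(\ln^2T)$. The proof compares the remaining capacity with a martingale below it and sums a single one-period inequality. It follows that Xu's inequality holds, exactly as stated, on every instance once $T$ is large. It holds for every $T$ after one lower-order coefficient is changed, and an example shows that this coefficient cannot be left as it is.
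\end{abstract}

\section{Introduction}

A platform that sells products made from scarce resources often has to learn what each sale is worth while its stock runs down. A natural policy divides the remaining stock by the remaining time and solves a linear program (LP) with that capacity and optimistic reward estimates. Theorem~1 of \citet{Xu} states that, when the LP has a unique dual solution with positive resource prices, the regret of this policy satisfies
\begin{equation}\label{eq:xu}
\Reg(T)\le 1+I+\Lambda(1+\ln T)+\frac{252IJ^2}{\Delta}\ln^3T
\end{equation}
with $\Lambda=\Lambda_0:=K^3C^2C_\mu^2/\Delta^2$. Here $I$, $J$ and $K$ count customer types, products and resources. The other constants are defined in \S\ref{sec:model}.

We prove the stronger rate $O(\ln^2T)$ by a shorter argument. The idea is that capacity left unused during exploration can only raise the capacity available later. The average remaining capacity therefore stays above a martingale, and we measure each period's reward against the LP value at that martingale. Table~\ref{tab:compare} compares the two arguments. Beyond basic LP theory, our upper bound quotes only the inequalities of Azuma--Hoeffding and Hoffman. The second is needed only where the extreme-point gap used by Xu fails.

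We do not prove \eqref{eq:xu} with $\Lambda=\Lambda_0$ for all $T$, because that statement is false (Lemma~\ref{lem:false}). We prove it with $\Lambda=\Lambda_0$ for all large $T$, and for all $T$ with another $\Lambda$ that does not depend on $T$ (Corollary~\ref{cor:xu}). If the unjustified intermediate claims of the original proof are granted, our argument also gives $\Lambda=\Lambda_0$ for all $T$ (\S\ref{sec:constants}).

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{Xu}} & \textbf{This paper}\\
\midrule
Capacity & Basis perturbation, exit time, maximal inequality & One second moment\\
Estimation & Self-normalized vector martingale bound & Scalar Azuma--Hoeffding\\
Exploration & Determinant potential, sum of squared regrets & Counting assignments\\
Regret & $O(\ln^3T)$ & $O(\ln^2T)$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two analyses.}\label{tab:compare}
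\end{table}

\section{Literature Review}

\subsection{Bandits and Confidence Bounds}
The confidence balls, and the use of an extreme-point gap to obtain regret of order $\ln^3T/\Delta$, go back to \citet{DHK}. Xu combines them with the concentration bound of \citet{APS}. We return instead to counting the plays of each arm, as in \citet{ACF}. We also discard confidence widths below a threshold. This device is the reverse amortization of \citet{WC} and the clipping of \citet{SJ}.

\subsection{Contextual Bandits with Knapsacks}
\citet{AD} give square-root regret bounds for linear rewards and consumption. \citet{Wu} combine upper confidence bounds with re-solving and obtain logarithmic regret for one resource with unit costs, outside boundary cases. \citet{Chen24} obtain logarithmic regret for several resources, with richer feedback and a unique nondegenerate LP solution. The closest work is \citet{Xu}, from which we take the model, the algorithm and the assumption.

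\subsection{Re-Solving in Network Revenue Management}
The martingale analysis of average remaining capacity is due to \citet{JK}, and our variance sum also appears in \citet{Xu}. \citet{BW} bound this capacity from one side to obtain $O(\sqrt T)$ loss with known rewards. Proposition~\ref{prop:mart} is a comparison of the same kind. They also show that frequent re-solving can lose $\Omega(\sqrt T)$ on a degenerate LP, which is the effect behind Lemma~\ref{lem:false}. Error bounds of Hoffman's type are used in online allocation by \citet{VB}, and \citet{CW} discuss the role of dual uniqueness. Our contribution to the method is Proposition~\ref{prop:one}, which makes a one-sided capacity bound sufficient for polylogarithmic regret while rewards are being learned.

\subsection{Paper Organization}
We set out the model in \S\ref{sec:model} and the policy in \S\ref{sec:policy}. The complete proof occupies \S\ref{sec:dev} and \S\ref{sec:regret}. In \S\ref{sec:constants} we examine the original constants, and \S\ref{sec:con} concludes. The appendix verifies two counterexamples, neither of which is used in the upper bound.

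\section{Model}\label{sec:model}

There are $T$ periods and $K$ resources with initial stock $B=Tb$. Product $j\in\{1,\dots,J\}$ consumes $a_{jk}\ge0$ units of resource $k$ and has a feature vector $Y_j\in\mathbb R^J$ with $\|Y_j\|\le1$. As in \citet{Xu}, the matrix $Y=(Y_1,\dots,Y_J)$ has rank $J$.

In each period, independently of the past, at most one customer arrives, of type $i\in\{1,\dots,I\}$ with known probability $\lambda_i$. The customer is either rejected or assigned a product for which the stock suffices. Assigning product $j$ to type $i$ earns $r_{ij}+\xi_t$, where $r_{ij}=U_i^\top Y_j$ and $U_i$ is unknown with $\|U_i\|\le1$. The noise satisfies $|\xi_t|\le1$ and has mean zero given the past and the current assignment.

The regret $\Reg(T)$ is the expected revenue of an optimal policy that knows $U$, less that of the algorithm. An \emph{instance} consists of $(U,Y,a,\lambda,b)$ and is held fixed as $T$ varies.

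\subsection{Summary of notation}
\begin{itemize}
\item For $I\times J$ arrays, $r\cdot x=\sum_{i,j}r_{ij}x_{ij}$. Inequalities, absolute values and positive parts act entrywise.
\item $D(c)=\{x\ge0:\ \sum_{i,j}x_{ij}a_{jk}\le c_k\ \forall k,\ \sum_jx_{ij}\le\lambda_i\ \forall i\}$ for a capacity vector $c\ge0$. Every $x\in D(c)$ has $\sum_{i,j}x_{ij}\le1$.
\item $R(c)=\max_{x\in D(c)}r\cdot x$, and a maximizer is called \emph{optimal for $c$}. The function $R$ is nondecreasing and takes values in $[0,1]$.
\item $\Delta$ is the least positive value of $R(b)-r\cdot x$ over extreme points $x$ of $D(b)$.
\item $C=\max_{j,k}a_{jk}$ and $C_\mu=\max_k\min_{i,j}r_{ij}/a_{jk}$. The latter enters only through $\Lambda_0$.
\item $\sigma\in(0,1]$ is the least singular value of $Y$.
\item $N_{ijt}$ counts the assignments of product $j$ to type $i$ before period $t$, and $\E_t$ is expectation given the history before period $t$.
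\end{itemize}

\section{Policy and Benchmark}\label{sec:policy}

\subsection{Online Algorithm $ON$}
With Xu's choice of confidence level $\delta=I/T$, the algorithm uses
\[
\beta_t=\max\{21J\ln t\,\ln(Tt^2),\ (1.5\ln(Tt^2))^2\}.
\]
Thus $14J\ln T\le\beta_t\le63J\ln^2T$ for $2\le t\le T$. In period $t$ it does the following.
\begin{enumerate}
\item Let $b_t$ be the remaining stock divided by $T-t+1$.
\item Put $M_{it}=\mathrm{Id}+\sum_jN_{ijt}Y_jY_j^\top$ and $\hat U_{it}=M_{it}^{-1}\sum_jG_{ijt}Y_j$, where $G_{ijt}$ is the total reward earned so far from the pair $(i,j)$. With $\|v\|_M^2=v^\top Mv$, let
\[
\mathrm{CB}_{it}=\{v:\|v-\hat U_{it}\|_{M_{it}}\le\sqrt{\beta_t}\}.
\]
\item Take $x_t$ from any solution $(x,V)$ of
\begin{equation}\label{eq:on}
\max\Big\{\sum_{i,j}x_{ij}V_i^\top Y_j:\ x\in D(b_t),\ V_i\in\mathrm{CB}_{it}\ \forall i\Big\}.
\end{equation}
\item If type $i$ arrives, select product $j$ with probability $x_{ijt}/\lambda_i$. Reject the customer if nothing is selected or the stock is insufficient.
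\end{enumerate}
Xu displays the radius as $\beta_t$, but the regret analysis (Propositions~5 and~6 there) uses $\sqrt{\beta_t}$. We follow the analysis. Lemma~\ref{lem:radius} shows that no $O(\ln^3T)$ bound holds under the other reading.

\subsection{Benchmark}
The expected assignment frequencies of any feasible policy lie in $D(b)$. Hence no policy earns more than $TR(b)$ in expectation, and we compare $ON$ with this number. By LP duality,
\begin{equation}\label{eq:dual}
R(c)=\min\Big\{\mu\cdot c+\nu\cdot\lambda:\ \mu,\nu\ge0,\ \sum_k\mu_ka_{jk}+\nu_i\ge r_{ij}\ \forall i,j\Big\}.
\end{equation}
Xu's assumption is in force throughout.
\begin{assumption}\label{ass}
At $c=b$, problem \eqref{eq:dual} has a unique solution $(\mu^*,\nu^*)$, and $\mu_{\min}:=\min_k\mu_k^*>0$.
\end{assumption}
Uniqueness forces all $b_k$ and $\lambda_i$ to be positive, since otherwise a multiplier could be raised at no cost. So $R(b)\ge\mu^*\cdot b>0$, the extreme point $0$ is suboptimal, and $\Delta\le1$.

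\section{Deviation of the Remaining Capacity}\label{sec:dev}

\subsection{The LP value near $b$}
Let $L(c)=\mu^*\cdot c+\nu^*\cdot\lambda$ for $c\in\mathbb R^K$.

\begin{proposition}\label{prop:box}
There is $\epsilon\in(0,\min_kb_k]$ such that $R=L$ on $\cB=\{c:\|c-b\|_\infty\le\epsilon\}$. For any such $\epsilon$ and all $c\in\mathbb R^K$, we have $L(c)\le\max\{1,\|c-b\|_\infty/\epsilon\}$.
\end{proposition}
\begin{proof}
By \eqref{eq:dual}, $R$ is the minimum of finitely many affine functions, one for each dual extreme point. At $b$, and hence near $b$, the function $L$ is strictly below the others. For the second claim, $0\le L\le1$ on $\cB$. If $z=\|c-b\|_\infty/\epsilon>1$, then $L(c)=zL(b+(c-b)/z)-(z-1)L(b)\le z$.
\end{proof}
Fix such an $\epsilon$. Our constants take a simpler form under the following gap condition, which we do not assume:
\begin{equation}\label{eq:gap}
R(c)-r\cdot x\ge\Delta/3\quad\text{for all $c\in\cB$ and all suboptimal extreme points $x$ of $D(c)$.}
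\end{equation}

\subsection{A martingale below the remaining capacity}

\begin{proposition}\label{prop:mart}
There are random vectors $m_t\le b_t$ with $\E m_t=b$ and
\[
\sum_{t=1}^T\E\|m_t-b\|^2\le\frac{KC^2}{4}(1+\ln T).
\]
\end{proposition}
\begin{proof}
Let $d_t\in[0,C]^K$ be the consumption in period $t$. For $t<T$, the capacity obeys the first recursion below. Define $m_t$ by the second, starting from $m_1=b_1=b$:
\[
b_{t+1}=b_t-\frac{d_t-b_t}{T-t},\qquad m_{t+1}=m_t-\frac{d_t-\E_td_t}{T-t}.
\]
Since $x_t\in D(b_t)$, we have $\E_td_t\le b_t$, so $m_t\le b_t$ by induction. The process $m_t$ is a martingale, and each coordinate of $d_t$ has conditional variance at most $C^2/4$. The sum in the statement is therefore at most
\[
\frac{KC^2}{4}\sum_{t=1}^T\sum_{s<t}\frac1{(T-s)^2}=\frac{KC^2}{4}\sum_{s<T}\frac1{T-s}\le\frac{KC^2}{4}(1+\ln T).\qedhere
\]
\end{proof}

\section{Regret of the Online Algorithm}\label{sec:regret}

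\begin{theorem}\label{thm:main}
There is $\gamma>0$, defined in \eqref{eq:gamma} and independent of $T$, such that for all $T\ge2$,
\[
\Reg(T)\le\frac{KC^2}{\epsilon^2}(1+\ln T)+\frac{840IJ^2}{\gamma}\ln^2T.
\]
If \eqref{eq:gap} holds, one may instead take $\gamma=\min\{\mu_{\min}\epsilon/4,\ \Delta/3\}$.
\end{theorem}

\begin{corollary}\label{cor:xu}
On every instance, \eqref{eq:xu} holds with $\Lambda=\Lambda_0$ for all sufficiently large $T$. It holds for all $T\ge1$ with $\Lambda=KC^2/\epsilon^2+700IJ^2\Delta/\gamma^2$.
\end{corollary}
\begin{proof}
The last term of \eqref{eq:xu} eventually exceeds the bound of Theorem~\ref{thm:main}. For the second claim, the arithmetic--geometric mean inequality gives $840\ln^2T/\gamma\le252\ln^3T/\Delta+700\Delta\ln T/\gamma^2$. Finally, $\Reg(1)\le2\le1+I$.
\end{proof}

To prove the theorem, we extract two inequalities from optimism, use them to bound the loss in one period, and add up the periods.

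\subsection{Concentration and optimism}
Define the widths $w_t=(w_{ijt})$ and a constant $\theta$ by
\[
w_{ijt}=\frac53\sqrt{\frac{\beta_t}{1+N_{ijt}}},\qquad\theta=\frac{\sigma}{5\sqrt J}.
\]
We use the Azuma--Hoeffding inequality \citep{Azuma}: a sum $S$ of $n$ martingale differences in $[-1,1]$ satisfies $\Pr(|S|>u)\le2e^{-u^2/(2n)}$ for $u>0$.

\begin{proposition}\label{prop:opt}
There is an event $\cS$ of probability at least $1-2IJ/T$ on which, for every $t\ge2$, every solution $(x,V)$ of \eqref{eq:on} and every $y\in D(b_t)$,
\begin{align}
r\cdot(y-x)&\le w_t\cdot|x-y|,\label{eq:a}\\
r\cdot(y-x)&\le w_t\cdot x-\theta\,w_t\cdot y.\label{eq:b}
\end{align}
\end{proposition}
\begin{proof}
The noise terms at the successive assignments of a pair $(i,j)$, followed by zeros, are martingale differences. Let $\cS$ be the event that, for each pair and each $n\le T$, the first $n$ of them sum to at most $2\sqrt{n\ln T}$ in absolute value. Each of these $IJT$ conditions fails with probability at most $2/T^2$.

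Work on $\cS$. Fix $i$ and $t\ge2$ and drop these indices. Since $\|v\|_M^2=\|v\|^2+\sum_jN_j(v^\top Y_j)^2$, every $v$ satisfies
\begin{equation}\label{eq:norm}
\max_j\,(1+N_j)(v^\top Y_j)^2\le\|v\|_M^2\le\sigma^{-2}\sum_j(1+N_j)(v^\top Y_j)^2.
\end{equation}
Let $S_j$ be the total noise so far from product $j$, and let $u=\hat U-U$. Then $Mu=\sum_jS_jY_j-U$, and the Cauchy--Schwarz inequality gives
\[
\|u\|_M^2=\sum_jS_j\,u^\top Y_j-u^\top U\le\Big(\|U\|^2+\sum_{j:N_j>0}\frac{S_j^2}{N_j}\Big)^{1/2}\|u\|_M.
\]
Hence $\|u\|_M^2\le1+4J\ln T\le6J\ln T\le\frac49\beta_t$. So $\mathrm{CB}$ lies between the two $M$-balls centered at $U$ with radii $\frac13\sqrt{\beta_t}$ and $\frac53\sqrt{\beta_t}$.

By the outer ball and \eqref{eq:norm}, the array $\tilde r_{ij}=V_i^\top Y_j$ satisfies $|\tilde r-r|\le w_t$. Together with $\tilde r\cdot x\ge\tilde r\cdot y$, this gives \eqref{eq:a}.

Next, let $v_i$ solve $v_i^\top Y_j=\theta w_{ijt}$ for all $j$. By \eqref{eq:norm}, $\|v_i\|_{M_{it}}^2\le\beta_t/9$, so $U_i+v_i\in\mathrm{CB}_{it}$. Optimality in \eqref{eq:on} now gives $(r+\theta w_t)\cdot y\le\tilde r\cdot x\le(r+w_t)\cdot x$, which is \eqref{eq:b}.
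\end{proof}

\subsection{Regret in one period}
Two constants of the LP let us dispense with \eqref{eq:gap}.

First, \citet{Hoffman} proved that for each matrix $A$ there is $H>0$ with this property: whenever $Ay\le h$ is solvable, each $x$ lies within $\ell_1$-distance $H\|(Ax-h)^+\|_\infty$ of a solution. Apply this to the system $y\in D(c)$, $r\cdot y\ge R(c)$, whose matrix does not depend on $c$. For every $c\ge0$ and $x\in D(c)$, some $y$ optimal for $c$ then satisfies
\begin{equation}\label{eq:hoff}
\|x-y\|_1\le H\,(R(c)-r\cdot x).
\end{equation}

Second, the pairs $(c,p)$ with $c\in\cB$ and $p$ optimal for $c$ form a convex set, because $R$ is affine on $\cB$. By averaging, choose a pair $(c^\circ,p^\circ)$ such that the support $P$ of $p^\circ$ contains the support of every such $p$. Let $p_{\min}$ be the least positive entry of $p^\circ$, and set
\begin{equation}\label{eq:gamma}
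\gamma=\min\Big\{\frac{\mu_{\min}\epsilon}{4},\ \frac{\theta p_{\min}}{16H}\Big\}.
\end{equation}
Both choices of $\gamma$ in Theorem~\ref{thm:main} are below $1/3$, since $\mu_{\min}\epsilon\le\mu^*\cdot b\le1$.

\begin{proposition}\label{prop:one}
Take either choice of $\gamma$. On $\cS$, let $t\ge2$, let $(x,V)$ solve \eqref{eq:on}, and let $m\le b_t$ satisfy $\|m-b\|_\infty\le\frac34\epsilon$. Then
\begin{equation}\label{eq:one}
R(m)-r\cdot x\le\sum_{i,j}x_{ij}(2w_{ijt}-\gamma)^+.
\end{equation}
\end{proposition}
\begin{proof}
Write $c=b_t$, $w=w_t$ and $g=R(c)-r\cdot x$, and let $W$ be the right side of \eqref{eq:one}. By \eqref{eq:b} and $\sum x_{ij}\le1$, we have $g\le w\cdot x\le(\gamma+W)/2$. Suppose that \eqref{eq:one} fails. Then $W<g$, so $W<\gamma$, and
\begin{equation}\label{eq:chain}
0\le W<R(m)-r\cdot x\le g\le w\cdot x<\gamma.
\end{equation}

\emph{Step 1: $c$ lies in $\cB$.} Otherwise $c\ge m+\frac\epsilon4e_k$ for some coordinate vector $e_k$. Since $m+\frac\epsilon4e_k\in\cB$, this gives $R(c)\ge R(m)+\mu_k^*\epsilon/4$. Thus $g>\gamma$, contrary to \eqref{eq:chain}.

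This already settles the case in which \eqref{eq:gap} holds and $\gamma\le\Delta/3$. An extreme point $x$ cannot have $0<g<\Delta/3$, so it satisfies \eqref{eq:one}. Any other solution $x$ is an average of extreme points that solve \eqref{eq:on} with the same $V$, and \eqref{eq:one} is affine in $x$. From now on, $\gamma$ is given by \eqref{eq:gamma}.

\emph{Step 2: the widths on $P$ are small.} The point $c'=(8m-c^\circ)/7$ lies in $\cB$. If $p'$ is optimal for $c'$, then $p=\frac18p^\circ+\frac78p'$ is optimal for $m$. In particular $p\in D(c)$ and $r\cdot p>r\cdot x$, so \eqref{eq:b} gives $\theta\,w\cdot p\le w\cdot x<\gamma$. Hence $w_{ij}\le8\gamma/(\theta p_{\min})\le1/(2H)$ for $(i,j)\in P$.

\emph{Step 3: comparison with a nearby optimum.} Take $y$ from \eqref{eq:hoff}. Outside $P$ we have $y_{ij}=0$ by Step~1, and $w_{ij}\le\frac1{2H}+\frac12(2w_{ij}-\gamma)^+$ because $\gamma\le1/H$. By \eqref{eq:a} and Step~2,
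\[
g\le w\cdot|x-y|\le\frac{\|x-y\|_1}{2H}+\frac W2\le\frac g2+\frac W2.
\]
So $g\le W$, contrary to \eqref{eq:chain}.
\end{proof}

\subsection{Summing over the horizon}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi_t\ge-1$ be the expected reward in period $t$ given the past. Since $L$ is affine and $\E m_t=b$,
\[
\Reg(T)\le\sum_{t=1}^T\big(R(b)-\E\pi_t\big)=\sum_{t=1}^T\E\,[L(m_t)-\pi_t].
\]
Put $z_t=\|m_t-b\|_\infty/\epsilon$. Let $\omega_t=(2w_{ijt}-\gamma)^+$ if the pair $(i,j)$ is assigned in period $t$, and $\omega_t=0$ if no pair is. Call period $t$ \emph{exceptional} if $t=1$, or $T-t+1<4C/\epsilon$, or $\cS$ fails. On every sample path, one of three cases applies.
\begin{enumerate}
\item If $z_t>\frac34$, Proposition~\ref{prop:box} gives $L(m_t)-\pi_t\le\max\{1,z_t\}+1\le\frac{32}9z_t^2$.
\item If $z_t\le\frac34$ and $t$ is exceptional, then $L(m_t)-\pi_t\le2$.
\item Otherwise each coordinate of $b_t\ge m_t$ is at least $\epsilon/4$, so at least $C$ units of every resource remain. The pair $(i,j)$ is then assigned with conditional probability exactly $x_{ijt}$, and Proposition~\ref{prop:one} gives $L(m_t)-\pi_t\le\E_t\omega_t$.
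\end{enumerate}
The three bounds are nonnegative, so we may add them. The expected number of exceptional periods is at most $1+4C/\epsilon+2IJ$. At the $n$-th assignment of a pair we have $2w_{ijt}\le\rho/\sqrt n$, where $\rho^2=\frac{100}9\cdot63J\ln^2T=700J\ln^2T$. Therefore
\[
\sum_{t=1}^T\omega_t\le IJ\int_0^\infty\Big(\frac\rho{\sqrt s}-\gamma\Big)^+ds=\frac{IJ\rho^2}{\gamma}.
\]
Using Proposition~\ref{prop:mart} for $\sum_t\E z_t^2$, we obtain
\[
\Reg(T)\le\frac{8KC^2}{9\epsilon^2}(1+\ln T)+\Big(2+\frac{8C}\epsilon+4IJ\Big)+\frac{700IJ^2}\gamma\ln^2T.
\]
To finish, note that $8C/\epsilon\le C^2/(9\epsilon^2)+144$, and that $146+4IJ\le140IJ^2\ln^2T/\gamma$ when $T\ge2$ and $\gamma\le1/3$.
\end{proof}

\section{The Constants in the Original Bound}\label{sec:constants}

The proof in \citet{Xu} relies on three claims that do not follow from Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] \emph{Expected consumption equals $b_t$.} Only $\E_td_t\le b_t$ is guaranteed, since an optimistic solution may leave capacity unused.
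\item[(ii)] \emph{Condition \eqref{eq:gap} holds.} Take $I=2$, $J=K=1$, unit rewards and consumption, and $\lambda_1=\lambda_2=b=\frac12$. Assumption~\ref{ass} holds, yet for $c$ just above $\frac12$ the extreme point $(\frac12,0)$ has gap $c-\frac12$.
\item[(iii)] \emph{One may take $\epsilon=\Delta/(KC_\mu)$.} In the example of Lemma~\ref{lem:false} this ratio is at least $\frac14$, while $\epsilon\le1/T$.
\end{itemize}

Where these claims do hold, our proof gives \eqref{eq:xu} with $\Lambda=\Lambda_0$ for every $T$. By (i), $m_t=b_t$, so Step~1 of Proposition~\ref{prop:one} is not needed to place $b_t$ in $\cB$. Then (ii) allows $\gamma=\Delta/3$, and (iii) turns $KC^2/\epsilon^2$ into $\Lambda_0$. The last term in Theorem~\ref{thm:main} becomes $2520IJ^2\ln^2T/\Delta$, which is at most the last term of \eqref{eq:xu} when $\ln T\ge10$. For $2\le T\le e^{10}$, we simply have $\Reg(T)\le2T\le252\ln^3T$.

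Under Assumption~\ref{ass} alone, no coefficient $\Lambda$ that stays bounded when $I,J,K,C,C_\mu$ and $1/\Delta$ do can serve for all $T$.

\begin{lemma}\label{lem:false}
There is $\kappa>0$ such that, for every large even $T$, some instance satisfying Assumption~\ref{ass} has $I=J=K=C=C_\mu=1$, $\Delta\ge\frac14$ and $\Reg(T)\ge\kappa\sqrt T$. In particular, \eqref{eq:xu} with $\Lambda=\Lambda_0$ fails for some instance and horizon.
\end{lemma}

If the confidence radius is $\beta_t$, our proof applies with $\beta_t^2$ in place of $\beta_t$ and gives regret $O(\ln^4T)$. That order cannot be improved.

\begin{lemma}\label{lem:radius}
With radius $\beta_t$, there is an instance satisfying Assumption~\ref{ass} on which $\Reg(T)=\Omega(\ln^4T)$ along even $T$.
\end{lemma}

\section{Concluding Remarks}\label{sec:con}

Under Assumption~\ref{ass}, the average regret of $ON$ is $O(\ln^2T/T)$. The analysis needs only a lower bound on the remaining capacity. It therefore covers unused capacity, stock-outs and LPs with several optimal solutions.

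Lemma~\ref{lem:false} shows that a polylogarithmic bound valid for all $T$ must involve a further parameter, such as $\epsilon$. We have not determined whether the dependence on $\gamma$ is also necessary, that is, whether $\Lambda=KC^2/\epsilon^2$ suffices in \eqref{eq:xu} for the largest $\epsilon$ allowed by Proposition~\ref{prop:box}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:false}]
Take $U_1=Y_1=a_{11}=1$, no noise, $\lambda_1=\frac12$ and $B=T/2-1$, with $T\ge4$. Then $D(b)=[0,b]$, the unique dual solution is $(\mu^*,\nu^*)=(1,0)$, and $\Delta=b\ge\frac14$. The optimistic reward is always positive, so $x_t=\min\{b_t,\frac12\}$ and an arriving customer is rejected with probability $(1-2b_t)^+$.

Let $\chi_t$ indicate an arrival in period $t$, and put $F_t=\sum_{s<t}(\chi_s-\frac12)$. Let $Q_t$ count the rejections before period $t$, and let $Q=Q_{T+1}$. The stock in period $t$ is $(T-t+1)/2-1-F_t+Q_t$, so
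\[
(1-2b_t)^+=\frac{2(1+F_t-Q_t)^+}{T-t+1}\ge\frac2T(F_t^+-Q).
\]
Condition on the whole arrival sequence $\chi$ and write $q=\E[Q\mid\chi]$. Summing over arrivals gives $q\ge\frac2T\sum_t\chi_tF_t^+-2q$, and hence $q\ge\frac2{3T}\sum_t\chi_tF_t^+$.

The policy that accepts everyone while stock lasts earns at least as much as $ON$ on every path. It earns exactly $Q$ more when at most $B$ customers arrive, that is, when $F_{T+1}\le-1$. Therefore
\[
\Reg(T)\ge\frac2{3T}\sum_t\E\big[\chi_tF_t^+\mathbf 1_{\{F_{T+1}\le-1\}}\big].
\]
For $T/4\le t\le T/2$, consider the three independent events
\[
\sqrt T\le F_t\le2\sqrt T,\qquad\chi_t=1,\qquad F_{T+1}-F_{t+1}\le-3\sqrt T.
\]
Together they imply $F_{T+1}\le-1$. By the central limit theorem, their probabilities are bounded below by a positive constant, uniformly in these $t$, once $T$ is large. Each of these terms of the sum is thus $\Omega(\sqrt T)$, and so is the regret.
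\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Take $I=K=1$, $J=2$, $Y=\mathrm{Id}$, $U_1=(1,0)$, unit consumption, no noise, $\lambda_1=1$ and $b=\frac12$. The unique dual solution is $(1,0)$. After maximizing over $V$, the objective in \eqref{eq:on} is $\hat U_{1t}^\top x+\beta_t\|x\|_{M_{1t}^{-1}}$. Since $b_t$ stays in $[0,1]$, $ON$ puts mass $b_t$ on a product with the larger index $(\hat U_{1t})_j+\beta_t/\sqrt{1+N_{1jt}}$, and it sells all $T/2$ units. The regret is therefore $\E n$, where $n$ counts the sales of product~2.

Suppose $n<T/4$, and let $t$ be the period of the last sale of product~1. Then $t\ge1+N_{11t}\ge T/4$. Comparing the two indices in that period gives, for large $T$,
\[
\frac{\beta_t}{\sqrt{1+n}}\le1+\frac{2\beta_t}{\sqrt T}\le2.
\]
So $1+n\ge\beta_t^2/4=\Omega(\ln^4T)$. In either case, $n=\Omega(\ln^4T)$ on every path.
\end{proof}

\end{document}
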